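\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\twQL}{\mathrm{twQL}}
\newcommand{\twIS}{\mathrm{twIS}}

\title{Eliciting quantiles under fixed-horizon right-censoring:\\ a proof from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Forecasts of the time until an event must often be scored against observations that stop at a fixed horizon. Taggart, Loveday and Simon recently showed that quantiles remain elicitable in this setting. Their proof transfers the problem to the censored distribution, determines how quantiles behave under the transfer, and invokes the classical consistency theorem for quantile scores.

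This article gives a direct proof that needs none of these three steps. The distribution is split into its earliest fraction $\alpha$ and its latest fraction $1-\alpha$, and the score is bounded below by one of its two branches on each part. The forecast cancels from the resulting bound, and the condition for equality identifies the optimal forecasts. The argument covers every distribution and every strictly increasing transformation in the score, continuous or not, and it proves uncensored elicitability at the same time.

The companion results for prediction intervals and for the mean are also proved, and the argument is shown to apply to left-censoring and two-sided censoring.
\end{abstract}

\section{Introduction}

Many forecasts concern when something will happen: when a river will flood, when the wind will become unsafe, or when a component will fail. Such forecasts are often issued as quantiles and verified over a fixed period of length $\tau$. If the event occurs at time $t$, then the verifier sees only $\min(t,\tau)$. It is natural to ask whether a score computed from this partial record can still reward honest quantile forecasts and penalize the others.

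Without censoring the answer is classical. Quantile loss, applied after any strictly increasing transformation with finite expectation, is minimized in expectation exactly at the quantiles \citep{thomson1979,saerens2000,gneiting2011b}. For censored data, \citet{depunder2025} developed a general theory of scoring predictive distributions, and \citet{taggart2026} introduced the corresponding notions for functionals. The central result of the latter paper, its Theorem~2, is that the threshold-weighted quantile scores of \citet{taggart2022} are strictly locally consistent, so that quantiles are completely locally elicitable. It is proved there by reduction to the classical theorem through two lemmas. \citet{jonkers2026} subsequently obtained censored quantile losses within a framework that allows random censoring. They too take the propriety of the uncensored score as an input.

Our aim is to prove the theorem of \citet{taggart2026} from the definitions. Let $T_0$ and $T_1$ be drawn from the earliest fraction $\alpha$ and the latest fraction $1-\alpha$ of the distribution of the event time $T$. Let $S$ be the $\alpha$-quantile loss applied after a map $h$, which combines censoring with a strictly increasing transformation. Then every forecast $x$ satisfies
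\[
\EEE S(x,T)\;\geq\;\alpha(1-\alpha)\,\EEE\big(h(x)-h(T_0)\big)+(1-\alpha)\alpha\,\EEE\big(h(T_1)-h(x)\big).
\]
The right-hand side does not depend on $x$, and equality holds precisely when $h(T_0)\leq h(x)\leq h(T_1)$ almost surely. On the other hand, $x$ is an $\alpha$-quantile precisely when $T_0\leq x\leq T_1$ almost surely. Comparing these two conditions gives the theorem.

The ingredients are familiar. For a sample median, the inequality is the folklore argument that pairs low observations with high ones and applies the triangle inequality; see \citet{hanley2001} for a discussion of calculus-free proofs in that case. The laws of $T_0$ and $T_1$ are the tail distributions used in risk measurement \citep{rockafellar2002,fissler2024}, where the link between minimal quantile loss and tail means is well known \citep{acerbi2002,rockafellar2002}. The inequality and its equality condition can also be read as weak duality and complementary slackness for the linear program of \citet{koenker1978}; see \citet[Section~4.2]{carlier2016}. We claim none of these ideas, and we use none of these results. Our contribution is to make the split \emph{before} censoring, so that one calculation replaces both the classical theorem and the reduction to it.

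Section~\ref{s:known} fixes notation and recalls the uncensored setting. Section~\ref{s:censored} states the main theorem and its companions and compares the proof with earlier ones. Section~\ref{s:example} works through a small example, and Section~\ref{s:implications} draws some consequences. The appendix contains all the proofs.

\section{Evaluation of quantile forecasts when realizations are known}\label{s:known}

We keep the setting of \citet{taggart2026}. Event times lie in an interval $I$, which is $[0,\infty)$, $[0,b)$ or $[0,b]$ with $b>0$. A distribution on $I$ is a Borel probability measure, identified with its cumulative distribution function (CDF) $F$ on $\RRR$. We write $F(x-)$ for the left limit at $x$, $\EEE_F$ for expectation when $T$ has distribution $F$, and $z^+$ for $\max(z,0)$.

A functional $U$ on a class $\mathcal{F}$ of distributions assigns a nonempty subset $U(F)$ of $I^k$ to each $F$ in $\mathcal{F}$. For $0<\alpha<1$, the $\alpha$-quantile functional is
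\[
Q_\alpha(F)=\{x\in I: F(x-)\leq\alpha\leq F(x)\}.
\]
A scoring function is a Borel map $S:I^k\times I\to\RRR$, where $S(x,t)$ is the penalty for forecasting $x$ when $t$ occurs.

\begin{defn}[\citealp{lambert2008,gneiting2011a}]
We call $S$ \textit{strictly consistent} for $U$ relative to $\mathcal{F}$ if, whenever $F\in\mathcal{F}$, $u\in U(F)$ and $x\in I^k$,
\[
\EEE_F S(u,T)\leq\EEE_F S(x,T),
\]
with equality only if $x\in U(F)$. A functional that has such a scoring function is \textit{elicitable} relative to $\mathcal{F}$.
\end{defn}

\section{Evaluation of right-censored quantile forecasts}\label{s:censored}

Let $\tau$ be an interior point of $I$ and write $[t]_\tau=\min(t,\tau)$. This operation is applied to vectors coordinatewise and to sets elementwise. When $T$ has distribution $F$, the distribution of $[T]_\tau$ is written $[F]_\tau$.

\subsection{Local elicitability}

\begin{defn}[\citealp{taggart2026}]
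We call $S$ \textit{strictly locally consistent} for $U$ relative to $\mathcal{F}$ on $[0,\tau)$ if, whenever $F\in\mathcal{F}$, $u\in U(F)$ and $x\in I^k$,
\begin{equation}\label{eq:local}
\EEE_F S(u,[T]_\tau)\leq\EEE_F S(x,[T]_\tau),
\end{equation}
with equality only if $[x]_\tau\in[U(F)]_\tau$. A functional that has such a scoring function is \textit{locally elicitable} relative to $\mathcal{F}$ on $[0,\tau)$. If this holds for every interior point $\tau$ of $I$, and the functional is also elicitable relative to $\mathcal{F}$, then it is \textit{completely locally elicitable} relative to $\mathcal{F}$.
\end{defn}

The main theorem is the following.

\begin{thm}[\citealp{taggart2026}, Theorem~2]\label{thm:quantile}
Let $0<\alpha<1$, let $\tau$ be an interior point of $I$, and let $\mathcal{F}$ consist of all distributions on $I$.
\begin{enumerate}
\item[(a)] For every $g:I\to\RRR$ that is strictly increasing on $[0,\tau]$, the score
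\begin{equation}\label{eq:score}
S(x,t)=\big(\one\{[x]_\tau\geq[t]_\tau\}-\alpha\big)\big(g([x]_\tau)-g([t]_\tau)\big)
\end{equation}
is strictly locally consistent for $Q_\alpha$ relative to $\mathcal{F}$ on $[0,\tau)$.
\item[(b)] $Q_\alpha$ is completely locally elicitable relative to $\mathcal{F}$.
\end{enumerate}
\end{thm}

The proof opens Appendix~\ref{a:proofs}. The choice $g(s)=s$ in (\ref{eq:score}) gives the threshold-weighted quantile loss $\twQL_{\alpha,\tau}$.

For completeness we include the other elicitability results of \citet{taggart2026}. Their deductions of the next two theorems are already short, and we follow them. The first concerns prediction intervals.

\begin{thm}[\citealp{taggart2026}, Theorem~3]\label{thm:interval}
Let $\alpha$, $\tau$ and $\mathcal{F}$ be as in Theorem~\ref{thm:quantile}, and let $U(F)=Q_{\alpha/2}(F)\times Q_{1-\alpha/2}(F)$ be the central prediction interval.
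\begin{enumerate}
\item[(a)] The score
\[
\twIS_{\alpha,\tau}((x_1,x_2),t)=\tfrac{\alpha}{2}\big([x_2]_\tau-[x_1]_\tau\big)+\big([x_1]_\tau-[t]_\tau\big)^++\big([t]_\tau-[x_2]_\tau\big)^+
\]
is strictly locally consistent for $U$ relative to $\mathcal{F}$ on $[0,\tau)$.
\item[(b)] $U$ is completely locally elicitable relative to $\mathcal{F}$.
\end{enumerate}
\end{thm}

The second is an obstruction to local elicitability.

\begin{thm}\label{thm:obstruction}
Let $U$ be a functional on a class $\mathcal{F}$. If some $F_1$ and $F_2$ in $\mathcal{F}$ satisfy $[F_1]_\tau=[F_2]_\tau$ and $[U(F_1)]_\tau\neq[U(F_2)]_\tau$, then $U$ is not locally elicitable relative to $\mathcal{F}$ on $[0,\tau)$.
\end{thm}

Theorem~4 of \citet{taggart2026} is the case where $U(F_1)$ and $U(F_2)$ are distinct subsets of $(0,\tau)$.

\begin{cor}[\citealp{taggart2026}, Corollary~2]\label{cor:mean}
Let $m$ be a positive integer and let $\mathcal{F}$ be a class of distributions on $I$ with finite means. Suppose that $\mathcal{F}$ contains (i) all finitely supported distributions on $I$, or (ii) all distributions on $I$ having a density and a finite $m$th moment. Then the mean is not locally elicitable relative to $\mathcal{F}$ on $[0,\tau)$.
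\end{cor}

\subsection{Comparison with earlier proofs}

The original proof of Theorem~\ref{thm:quantile} has three components. Lemma~1 of \citet{taggart2026} rewrites the expected score as an expectation under $[F]_\tau$. Their Lemma~2 establishes $Q_\alpha([F]_\tau)=[Q_\alpha(F)]_\tau$ by two inclusions, each with two cases. The minimization itself is then quoted from \citet{gneiting2011b} for part~(a) and from \citet{gneiting2011a} for part~(b).

A self-contained version of that proof must therefore add a proof of the classical theorem. There are three usual routes.
\begin{itemize}
\item One computes the difference between the expected scores of a quantile and a competitor (e.g., \citealp{gneiting2007,steinwart2011}). This divides the outcomes into three ranges and treats competitors on the two sides separately. Strictness requires an examination of the resulting terms.
\item One uses convexity, together with one-sided derivatives or integration by parts \citep{valadier2014}. This handles linear $g$. For general $g$, one must also track the quantiles through a possibly discontinuous transformation.
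\item One writes the score as a mixture of elementary scores and interchanges the integrals \citep{ehm2016}. This uses the Stieltjes measure of $g$, and the representation is stated for left-continuous $g$.
\end{itemize}

The proof given here compares every forecast with a single constant. It does not compute score differences, differentiate, or interchange integrals, and it never introduces $[F]_\tau$ or its quantiles. Consistency and strictness come from the same equality condition. Atoms of $F$, multiple quantiles and jumps of $g$ need no separate treatment. The only case distinction is the final one, between forecasts before the horizon and forecasts at or beyond it.

\subsection{Dealing with other forms of censoring}

\citet{taggart2026} suggest extending their theory to other kinds of localization. Since the split of $F$ does not involve the censoring map, one such extension requires changing only the last step of the proof.

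\begin{thm}\label{thm:general}
Let $0<\alpha<1$, let $\varphi:I\to\RRR$ be continuous and nondecreasing, and let $g:\varphi(I)\to\RRR$ be strictly increasing. Put
\[
S(x,t)=\big(\one\{\varphi(x)\geq\varphi(t)\}-\alpha\big)\big(g(\varphi(x))-g(\varphi(t))\big).
\]
If $F$ is a distribution on $I$ with $\EEE_F|g(\varphi(T))|<\infty$, then $x$ minimizes $\EEE_F S(x,T)$ over $I$ if and only if $\varphi(x)\in\varphi(Q_\alpha(F))$.
\end{thm}

The choice $\varphi(s)=s$ gives the classical theorem on $I$. Left-censoring at a time $\sigma$ corresponds to $\varphi(s)=\max(s,\sigma)$, and two-sided censoring to $\varphi(s)=[\max(s,\sigma)]_\tau$ with $\sigma<\tau$. Continuity of $\varphi$ cannot be dropped. If $F$ is uniform on $I=[0,2]$, $\alpha=1/2$ and $\varphi(s)=\one\{s>1\}$, then all forecasts have the same expected score, although $\varphi(Q_\alpha(F))=\{0\}$.

\section{An example from ensemble prediction}\label{s:example}

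Suppose that four equally weighted ensemble members predict an event after 2, 4, 9 and 12 hours, and that forecasts are scored by $\twQL_{\alpha,\tau}$ with $\tau=6$.

For $\alpha=1/2$, the early part $T_0$ is uniform on $\{2,4\}$ and the late part $T_1$ is uniform on $\{9,12\}$. The medians are the points that separate the two parts, namely those of $[4,9]$. Censoring leaves $T_0$ unchanged and moves $T_1$ to 6. The lower bound is $\tfrac14(6-3)=\tfrac34$, and it is attained exactly when $4\leq[x]_6\leq6$. Thus the forecast $x=20$ is optimal without being a median, but its censored value agrees with that of the median 6.

For $\alpha=3/8$, the split shares the atom at 4 between the two parts. Now $T_0$ takes the values $2,4$ with probabilities $\tfrac23,\tfrac13$, and $T_1$ takes the values $4,9,12$ with probabilities $\tfrac15,\tfrac25,\tfrac25$. Only $x=4$ separates the parts, either before or after censoring. It is therefore the unique optimal forecast, with expected score $\tfrac{15}{64}\big(\tfrac{28}{5}-\tfrac83\big)=\tfrac{11}{16}$.

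\section{Practical implications}\label{s:implications}

The proof supplies a simple explanation of why quantile forecasts can be verified over a finite horizon. A quantile is a time that separates the early part of a distribution from the late part. Quantile scores reward exactly this separation, and censoring preserves it because censoring never reverses the order of two times. The same reasoning applies when observations begin late as well as end early. The mean, by contrast, depends on how far beyond the horizon the late events fall, which the censored record does not reveal.

\appendix

\section{Proofs of results}\label{a:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Fix $F$ in $\mathcal{F}$ and write
\[
F=\alpha F_0+(1-\alpha)F_1,\qquad\text{where}\quad F_0=\frac{\min(F,\alpha)}{\alpha},\quad F_1=\frac{(F-\alpha)^+}{1-\alpha}.
\]
Both $F_0$ and $F_1$ are CDFs, and they are concentrated on $I$ because their mixture is. Let $T_0$ and $T_1$ be random variables with these CDFs. The conditions $\alpha\leq F(x)$ and $F(x-)\leq\alpha$ say that $F_0(x)=1$ and $F_1(x-)=0$, so
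\begin{equation}\label{eq:separate}
x\in Q_\alpha(F)\quad\Longleftrightarrow\quad T_0\leq x\leq T_1\ \text{ almost surely}.
\end{equation}

Put $h(s)=g([s]_\tau)$, which is bounded and nondecreasing. By (\ref{eq:score}),
\[
S(x,[t]_\tau)=S(x,t)=\max\big\{(1-\alpha)(h(x)-h(t)),\ \alpha(h(t)-h(x))\big\}.
\]
Since $g$ is strictly increasing on $[0,\tau]$, the first entry attains the maximum exactly when $[t]_\tau\leq[x]_\tau$, and the second exactly when $[x]_\tau\leq[t]_\tau$. Using the first entry for $T_0$ and the second for $T_1$ gives, for every $x$ in $I$,
\begin{align}
\EEE_F S(x,T)&=\alpha\,\EEE S(x,T_0)+(1-\alpha)\,\EEE S(x,T_1)\notag\\
&\geq\alpha(1-\alpha)\big(h(x)-\EEE h(T_0)\big)+(1-\alpha)\alpha\big(\EEE h(T_1)-h(x)\big)\notag\\
&=\alpha(1-\alpha)\big(\EEE h(T_1)-\EEE h(T_0)\big),\label{eq:bound}
\end{align}
with equality if and only if
\begin{equation}\label{eq:equality}
[T_0]_\tau\leq[x]_\tau\leq[T_1]_\tau\ \text{ almost surely}.
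\end{equation}

The bound (\ref{eq:bound}) does not depend on $x$, and by (\ref{eq:separate}) every $u$ in $Q_\alpha(F)$ attains it. This proves (\ref{eq:local}). Now suppose that $x$ has the same expected score as $u$, so that (\ref{eq:equality}) holds. If $x<\tau$, then (\ref{eq:equality}) reads $T_0\leq x\leq T_1$, so $x\in Q_\alpha(F)$. If $x\geq\tau$, then it gives $\tau\leq T_1$, so $T_0\leq\max(u,\tau)\leq T_1$ almost surely, and $\max(u,\tau)$ is an $\alpha$-quantile with censored value $\tau=[x]_\tau$. In both cases $[x]_\tau\in[Q_\alpha(F)]_\tau$, which proves (a).

The same lines apply with $\tau=\infty$, so that $[s]_\tau=s$, and with the bounded function $g(s)=s/(1+s)$. Only the case $x<\tau$ then occurs, so $Q_\alpha$ is elicitable relative to $\mathcal{F}$. Together with (a), this proves (b).
\end{proof}

That completes the proof of the main theorem. We turn to the companion results.

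\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Since $(\one\{z\geq0\}-\beta)z=z^+-\beta z=(-z)^++(1-\beta)z$ for all real $z$ and $\beta$, we have
\[
\twIS_{\alpha,\tau}((x_1,x_2),t)=\twQL_{\alpha/2,\tau}(x_1,t)+\twQL_{1-\alpha/2,\tau}(x_2,t).
\]
A pair $(x_1,x_2)$ minimizes the expectation of this sum exactly when each coordinate minimizes the expectation of its own term. Hence (a) follows from Theorem~\ref{thm:quantile}(a). For the same reason, the sum of two strictly consistent scores for the endpoints, which exist by Theorem~\ref{thm:quantile}(b), is strictly consistent for $U$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Suppose that $S$ is strictly locally consistent for $U$. Because $[F_1]_\tau=[F_2]_\tau$, the function $x\mapsto\EEE_{F_i}S(x,[T]_\tau)$ is the same for $i=1$ and $i=2$. Any $u_1$ in $U(F_1)$ and $u_2$ in $U(F_2)$ both minimize it, so strictness gives $[u_1]_\tau\in[U(F_2)]_\tau$ and $[u_2]_\tau\in[U(F_1)]_\tau$. Thus $[U(F_1)]_\tau=[U(F_2)]_\tau$, a contradiction.
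\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $c$ range over the nondegenerate interval $I\cap(\tau,2\tau)$. In case (i), place mass $1/2$ at each of $0$ and $c$, giving mean $c/2$. In case (ii), spread mass $1/2$ uniformly over each of $[0,\tau]$ and $[\tau,c]$, giving mean $(2\tau+c)/4$. In either case the distribution lies in $\mathcal{F}$ and its censored version does not depend on $c$, while its mean is less than $\tau$ and strictly increasing in $c$. Apply Theorem~\ref{thm:obstruction} to two values of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $T_0$ and $T_1$ as above and put $h=g\circ\varphi$. Both $h(T_0)$ and $h(T_1)$ are integrable because $h(T)$ is. The calculation (\ref{eq:bound}) is unchanged, and equality holds exactly when $\varphi(T_0)\leq\varphi(x)\leq\varphi(T_1)$ almost surely. By (\ref{eq:separate}), the nonempty set $Q_\alpha(F)$ is the interval $[q_0,q_1]$, where $q_0$ is the essential supremum of $T_0$ and $q_1$ is the essential infimum of $T_1$. As $\varphi$ is continuous and nondecreasing, the essential supremum of $\varphi(T_0)$ is $\varphi(q_0)$ and the essential infimum of $\varphi(T_1)$ is $\varphi(q_1)$. The bound is therefore attained, and it is attained exactly when $\varphi(x)\in[\varphi(q_0),\varphi(q_1)]=\varphi(Q_\alpha(F))$.
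\end{proof}

\noindent\textbf{Correction.} The attribution in the abstract should read ``Taggart, Loveday and Louis''.

\end{document}
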